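# How Far Can Model Selection Outperform Its ε-Greedy Bases?

Claude

*Autonomous unpublished manuscript*

## Abstract

Model selection strategies for bandits are usually compared with their best base algorithm. For ε-greedy bases and three or more actions, this comparison gives regret of order $T^{2/3}$. We ask how much a strategy can gain over all of its bases when it may only decide which base acts and whether that base explores. For $M$ bases and a fixed number $S$ of equally likely contexts, we show that the minimax regret is, up to logarithmic factors,
$$T^{2/3}M^{-\beta/3}+T^{2/(3+\beta)},\qquad \beta=\frac1{2^S-1}.$$
With enough bases, the exponents for $S=1,2,3,4,\dots$ are $\frac12,\frac35,\frac7{11},\frac{15}{23},\dots$. With one context and $K$ actions, the rate is $(K/M)^{1/3}T^{2/3}+\sqrt{KT}$ up to universal constants, and regret balancing with a constant target attains it. The lower bounds hold even if the strategy knows the reward distributions.

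## 1 Introduction

We consider a decision maker, called the master, that reaches its actions only through a pool of ε-greedy learners. Each learner keeps its own data. The master can route a round to any learner and can tell it to explore uniformly. It cannot name an action or move data between learners.

This is the situation that arises when model selection is used to tune an exploration rate. Abbasi-Yadkori, Pacchiano and Phan (2020, Corollary 2.1) apply regret balancing to about $\log T$ such learners and obtain regret $\widetilde O(T^{2/3})$ for $K>2$ actions. Pacchiano et al. (2020a) obtain the same rate by corralling. Both results match a single well-tuned learner. However, independent learners make different mistakes, and a master can keep the lucky ones. How much is this worth?

General model selection guarantees do not answer this question, because their benchmark is the best base (Agarwal et al., 2017; Cutkosky et al., 2020; Pacchiano et al., 2020b). The closest work is by Dann et al. (2024). They compete with the best *realized* regret and observe that selection among identical greedy learners can beat each learner's expected regret. To our knowledge, the best worst-case rate obtainable in this way has not been determined.

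Greedy play can have linear regret (see Banihashem et al., 2023), but it benefits from having many arms (Bayati et al., 2020; Jedor et al., 2021). From the last two papers we take the idea of studying the event that a running mean never falls below a threshold. The ensembles of Cassel et al. (2025) and Cassel and Rosenberg (2026) achieve near-optimal regret without bonuses. They share out samples among ensemble members regardless of which member proposed the action, which our protocol forbids.

We determine the minimax regret for every number of bases and every fixed number of contexts.

| Contexts $S$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Factor gained over $T^{2/3}$ with $M$ bases, until saturation | $M^{1/3}$ | $M^{1/9}$ | $M^{1/21}$ | $M^{1/45}$ |
| Regret at saturation | $T^{1/2}$ | $T^{3/5}$ | $T^{7/11}$ | $T^{15/23}$ |

Thus $T^{2/3}$ is optimal for logarithmically many bases, and polynomially many bases always improve on it. Without contexts, selection removes the entire penalty of uniform exploration. With contexts, one base has to be lucky in all of them. An optimal master arranges this one context at a time, and spends more exploration on a base at each step.

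### 1.1 Problem Definition

In round $t\in[T]$, the master chooses a base $i_t\in[M]$ and an exploration probability $\epsilon_t$. A context $s_t$ is then drawn uniformly from $[S]$. As in Abbasi-Yadkori et al. (2020), the base is therefore chosen before the context is seen.

With probability $\epsilon_t$ the base *explores*, that is, it plays a uniformly random action in $[K]$. Otherwise it is *greedy* and plays the action with the largest empirical mean in context $s_t$, computed from its own data. An untried action has empirical mean $+\infty$, and ties go to the smallest index. The reward $r_t\in[0,1]$ is drawn from a distribution that depends only on $(s_t,a_t)$. Only base $i_t$ is updated, and the master observes $(s_t,a_t,r_t)$.

Let $\mu(s,a)$ and $\sigma(s,a)$ be the mean and standard deviation of the reward. Put $\mu_*(s)=\max_a\mu(s,a)$ and $\Delta(s,a)=\mu_*(s)-\mu(s,a)$. The regret is
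$$\mathrm{Regret}_T=\sum_{t=1}^T\big(\mu_*(s_t)-r_t\big).$$
The master knows $S,K,M$ and $T$.

We imagine that each base reads the rewards of each pair $(s,a)$ from its own i.i.d. sequence, called a *tape*. The mean of the first $j$ entries is $\hat\mu_{s,a}(j)$. When we discuss a single base, we count only the rounds in which it is played.

## 2 Balancing ε-Greedy Bases

Two facts drive the upper bounds. A greedy base has small regret while its leading empirical mean stays high. And after $n$ samples, the optimal action stays within $\delta$ of its mean from below forever with probability at least of order $\min(1,\delta\sqrt n)$.

**Lemma 2.1.** *Suppose a base has been played for $n$ rounds, of which $E$ were exploratory. Let $d_1\ge\dots\ge d_n\ge0$. Suppose that in each greedy round $u$, the chosen action had empirical mean at least $\mu_*(s_u)-d_u$. Then the regret in these rounds is at most $\sum_u d_u+E+SK$.*

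*Proof.* Fix a pair $(s,a)$. If it was ever played greedily, let $v$ be the last such round and $j$ the number of its earlier plays. These $j$ plays have total regret at most $jd_v$, which is at most the sum of their values $d_u$. Each remaining play has regret at most one, and at most one of them is greedy. Sum over the pairs. ∎

**Lemma 2.2.** *For i.i.d. samples in $[0,1]$ with mean $\mu$, any $n\ge1$ and any $\delta>0$,*
$$\mathbf P\big(\hat\mu(j)\ge\mu-\delta\text{ for all }j\ge n\big)\ge1-e^{-\delta\sqrt n/33}.$$

The proof is in Appendix A.

### 2.1 Multi-Armed Bandits

Let $S=1$. Every base tries each action once, then explores for $E$ rounds, and is greedy afterwards. We combine the bases by the rule of Abbasi-Yadkori et al. (2020), with the constant target $U=E+K$.

Let $N_{i,t}$ and $R_{i,t}$ be the number of plays and the total reward of base $i$ before round $t$. After playing each base once, the master computes
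$$b_t=\max_i\frac{R_{i,t}+U}{N_{i,t}},\qquad i_t=\arg\min_i\,\big(N_{i,t}b_t-R_{i,t}\big).$$
This rule looks only at rewards. The target $U$ need not bound the regret of any base. It will hold for one base against a benchmark slightly below $\mu_*$.

**Theorem 2.3.** *Let $S=1$ and $T\ge K$. Use $M'=\min\{M,\lfloor\sqrt{T/K}\rfloor\}$ bases and $E=\lfloor(T\sqrt K/M'^2)^{2/3}\rfloor$. Then, for a universal constant $C$,*
$$\mathbf E\,\mathrm{Regret}_T\le C\Big((K/M)^{1/3}T^{2/3}+\sqrt{KT}\Big).$$

*Proof.* Fix an optimal action. Base $i$ has $n_i=1+\mathrm{Bin}(E,1/K)$ samples of it when its exploration ends. On the corresponding tape, put $D_i=(\mu_*-\inf_{j\ge n_i}\hat\mu(j))_+$. By Lemma 2.1, $R_{i,t}\ge(\mu_*-D_i)N_{i,t}-U$ at all times. Hence $b_t\ge\ell:=\mu_*-\min_iD_i$.

We now use the balancing argument of Abbasi-Yadkori et al. (2020). The base that attains $b_t$ has $N_{i,t}b_t-R_{i,t}=U$. The selected base therefore satisfies $N_{i_t,t}\ell-R_{i_t,t}\le U$, and one more round adds at most one. Summing over the bases gives
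$$\mathrm{Regret}_T\le M'(U+1)+T\min_iD_i .$$

By Lemma 2.2 and independence,
$$\mathbf E\big[\min_iD_i\mid n_1,\dots,n_{M'}\big]\le\frac{33}{\sum_i\sqrt{n_i}}\le\frac{33}{M'^2}\sum_in_i^{-1/2}.$$
Since $\mathbf E[1/n_i]\le K/(E+1)$, we obtain
$$\mathbf E\,\mathrm{Regret}_T\le M'(E+K+1)+\frac{33\,T}{M'}\sqrt{\frac K{E+1}}.\tag{1}$$
The right side is at most $34(K/M')^{1/3}T^{2/3}+M'(K+1)$, which proves the claim. ∎

### 2.2 Contextual Bandits

From now on, $\beta=1/(2^S-1)$.

**Theorem 2.4.** *Fix $S\ge2$ and $K$. For all $M$ and $T$, there is a master such that, on every instance,*
$$\mathbf E\,\mathrm{Regret}_T=\widetilde O\Big(T^{2/3}M^{-\beta/3}+T^{2/(3+\beta)}\Big).$$
*The hidden constants and powers of $\log T$ depend only on $S$ and $K$.*

The proof is in Appendix B. To see where the exponent comes from, suppose it costs regret $C$ to find a base that is $\delta$-optimal in some of the contexts. Another $C$ exploratory rounds only double this cost. By Lemma 2.2, they give the base a chance of order $\delta\sqrt C$ of succeeding in one more context. The cost therefore changes by the map $C\mapsto\sqrt C/\delta$. Starting from $C=1$ and iterating $S$ times gives $\delta^{-2/(1+\beta)}$, which is traded against $\delta T$.

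The difficulty is that checking one context makes the base play in all the others, where it may be stuck on bad actions. We handle this by starting with a context chosen from the gaps and variances. The unknown quantities are guessed, and all guesses receive the same budget of empirical regret.

### 2.3 Application: Choosing the Base After the Context

Suppose the master may see $s_t$ before it chooses. It can then run the strategy of Theorem 2.3 separately in each context, tuned for the horizon $T/S\ge K$. The bound (1) is linear in the number of rounds, so the expected regret is
$$O\big((SK/M)^{1/3}T^{2/3}+\sqrt{SKT}\big).$$
Together with the next theorem, this shows that the order of the two steps changes the exponent of $T$.

## 3 Lower Bounds

The following bound matches Theorem 2.3 up to a constant and Theorem 2.4 up to logarithmic factors. Since the master controls $\epsilon_t$, it covers every pool of exploration schedules, including those of the form $c/t$.

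**Theorem 3.1.** *Let $S,M\ge1$ and $T\ge K\ge3$. There is an instance on which every master, even one that knows the instance, has*
$$\mathbf E\,\mathrm{Regret}_T\ge c_SK\Big((T/K)^{2/3}M^{-\beta/3}+(T/K)^{2/(3+\beta)}\Big),$$
*where $c_S>0$ depends only on $S$.*

*Sketch.* In each context, a noisy optimal action competes with a slightly worse constant action. The other actions make exploration expensive. A base keeps the optimal action only if a certain random walk leaves zero and never returns. Each visit to zero gives one chance of this, and only exploration can bring the walk back from below. A discrete form of Tanaka's formula bounds the number of chances. We apply it separately to the bases that have succeeded in $0,1,\dots,S-1$ contexts. Appendix C gives the full argument.

## Broader Impact

The results are theoretical, and we expect no direct effects outside research.

## Appendix A. Probabilistic Tools

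Besides standard martingale and concentration inequalities, we use two classical results.

- **Harris's inequality.** Two events that are increasing in a family of independent real random variables are nonnegatively correlated.
- **Berry–Esseen.** Let $Y_j$ be the centered sum of $j$ i.i.d. samples in $[0,1]$ with variance $\sigma^2$. The distribution function of $Y_j/(\sigma\sqrt j)$ is within $1/(\sigma\sqrt j)$ of the standard normal one.

In particular, there are universal constants $C_0,c_0>0$ such that
$$\sigma\sqrt j\ge C_0\quad\Longrightarrow\quad\mathbf P(Y_j\ge3\sigma\sqrt j)\ge c_0\ \text{ and }\ \mathbf P(Y_j\le-3\sigma\sqrt j)\ge c_0.\tag{2}$$

**Proof of Lemma 2.2.** Let $q$ be the probability in the lemma and let $y=\sqrt n$. If $\delta>1/y$, the maximal form of Hoeffding's inequality gives $1-q\le e^{-2n\delta^2}\le e^{-2\delta y}$. If $\delta\ge\mu$, then $q=1$. In the remaining case we prove $q\ge\delta y/33$, which suffices.

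Let $Z_j=j(\hat\mu(j)-\mu+\delta)$, with $Z_0=0$. The increments of $Z$ are at most one. Put $h(x)=\mathbf P(x+Z_j\ge0\text{ for all }j\ge0)$, so that $q=\mathbf Eh(Z_n)$.

The sequence $Z_j/j$ is a reverse martingale. Split according to the last $j\in[n,n']$ with $Z_j<0$, and let $n'\to\infty$. This gives $\mathbf E[Z_n;\ Z_j<0\text{ for some }j\ge n]\le0$. Therefore
$$\delta y^2=\mathbf EZ_n\le\mathbf E[Z_nh(Z_n)].$$

The function $h$ is nondecreasing. The Markov property at the first passage below $-x$ gives $h(x+x')\le h(x)+h(x')$ for $x,x'\ge0$. Hence $h(x)\le\frac{3x}{2y}h(y)$ for $x\ge2y$.

Let $\tau$ be the first $j$ with $Z_j\ge2y$. Given the past at $\tau\le n$, the variable $Z_n$ has mean in $[2y,4y]$ and variance at most $y^2/4$. Its conditional second moment is thus at most $65y^2/4$. By Cantelli's inequality, it is at least $y$ with conditional probability at least $4/5$. Consequently
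$$\mathbf E[Z_nh(Z_n);Z_n\ge2y]\le\frac{3h(y)}{2y}\cdot\frac{65y^2}4\cdot\frac54\,\mathbf P(Z_n\ge y)\le31yq.$$
The event $Z_n<2y$ contributes at most $2yq$. So $\delta y^2\le33yq$. ∎

## Appendix B. Proof of Theorem 2.4

Here $\lesssim$ hides constants that depend on $S$ and $K$. We may assume that $T$ is large and that $M\le T$. Let $L=C\log T$ for a large constant $C=C(S,K)$. Numbers of rounds are rounded up, which affects only constants.

### B.1 Trials

Fix an accuracy $\delta\in[T^{-1/2},1]$ and a number $n_1\in[1,\delta^{-2}]$. Define
$$n_{k+1}=\sqrt{n_k}/\delta,\qquad m=n_2,\qquad R=n_{S+1}.$$
Then $1/\delta\le m\le n_3\le\dots\le R\le\delta^{-2}$. Also put
$$c=2SK,\qquad F=2cm,\qquad N=4L/\delta^2,\qquad N'=c(N+2F+1),\qquad A=S(3L^2+2).$$

A base is *settled* if, in every context, it has at least $N$ samples of some action with gap at most $3L^2\delta$. A *trial* runs a fresh base according to a *recipe*. The *cost* of a trial is the sum of $\Delta(s_u,a_u)+\delta$ over its rounds.

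The *plain recipe* explores for $c\max(m,L)$ rounds and is then greedy for $N'$ rounds.

A *staged recipe* is specified by an ordering of the contexts, which we relabel $1,\dots,S$, an action $a_*$, a power of two $\kappa\in[1,m]$, and levels $\ell_1,\dots,\ell_S$. Put $n_0=m/\kappa$ and $J=\kappa m$. The schedule is as follows.

- **Phase 1a.** Explore for $cn_0$ rounds.
- **Phase 1b.** Be greedy until round $u_1=4cF$.
- **Phase 1c.** Play $cJ$ more rounds, and explore in every $\kappa$-th one.
- **Phase 2.** Be greedy for $N'$ rounds.
- **Phase $k=3,\dots,S$.** Explore for $cn_k$ rounds, then be greedy for $N'$ rounds.

Phases 1 and 2 contain at most $F$ exploratory rounds. The trial is abandoned as soon as one of the following tests fails.

- **Test 1** applies from the end of phase 1a to the end of phase 2. Let $Z_j=j(\hat\mu_{1,a_*}(j)-\ell_1)$. The test requires $Z_j\ge1$ at the current sample count $j$ of $(1,a_*)$. It also requires that no other action has more than $2F$ samples in context 1.
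- **Test $k\ge2$** applies throughout the greedy part of phase $k$. It requires that the largest empirical mean in context $k$ is at least $\ell_k$.

**Proposition B.1.** *For every instance there is a recipe whose trial leaves the base settled with probability $P\gtrsim n_1/R$ and has expected cost $\widetilde O(RP)$. Given numbers $v(s)$ with $|v(s)-\mu_*(s)|\le2A\delta$, one can write down a list of $\widetilde O(1)$ recipes that contains it.*

*Proof.*

**Step 1: typical events.** The recipe we choose will have length $\widetilde O(\delta^{-2})\le T^2$. Let $G$ be the event that, for all pairs and all $j\le T^2$,
$$|\hat\mu_{s,a}(j)-\mu(s,a)|\le\sigma(s,a)\sqrt{L/j}+L/j.\tag{3}$$
For $j\ge N$, the right side is at most $\delta/2$.

Call the base's sequence of contexts and exploratory actions *regular* if two conditions hold. First, for every $n\ge L$, the first $cn$ exploratory rounds give each pair at least $n$ samples. Second, any $w\ge L$ consecutive rounds contain each context at least $w/(2S)$ times.

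By Bernstein's inequality, $G$ and regularity each fail with probability at most $T^{-10}$. These failures are negligible in both claims, because $n_1/R\ge1/T$. We condition on a regular sequence from now on.

Imagine that the schedule is completed even if a test fails. The processes in different contexts are then independent, and test $k$ depends only on the tapes of context $k$.

**Step 2: choice of the recipe.** Define
$$\eta=\max_s\min_a\Big(\Delta(s,a)+\frac{\sigma(s,a)}{\sqrt m}\Big),$$
and let $a_s$ attain the minimum in context $s$. On $G$, once every pair has $m$ samples, the largest empirical mean in context $s$ is always at least
$$\mu_*(s)-L(\eta+1/m).\tag{4}$$

If $\eta\le L\delta$, use the plain recipe. On $G$, in each context some action is played greedily when it already has $N$ samples. By (3) and (4), its gap is at most $3L^2\delta$, so the base is settled. Lemma 2.1 bounds the expected cost by $\widetilde O(m+\delta N')=\widetilde O(m)$, as required.

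Now assume $\eta>L\delta$, so that $\eta m>L$. We use a staged recipe. Let context 1 attain the maximum in the definition of $\eta$. Let $a_*$ be optimal there, and write $\sigma=\sigma(1,a_*)$. Every action satisfies
$$\Delta(1,a)+\sigma(1,a)/\sqrt m\ge\eta.\tag{5}$$
In particular $\sigma\ge\eta\sqrt m$. Choose $\kappa$ with $\kappa\le\sigma^2/(\eta^2m)<2\kappa$. Then
$$\sigma\sqrt{n_0}\ge\eta m>L,\qquad \frac{\sigma^2}{2\eta^2}\le J\le\frac{\sigma^2}{\eta^2},\qquad\eta\le\eta\sqrt\kappa\le\frac1{\sqrt m},\qquad n_0\ge(\delta m)^2=n_1.\tag{6}$$

Let $c_1=1/(3\sqrt c)$. Choose $\ell_1$ so that $\eta':=\mu_*(1)-\ell_1$ lies in $[c_1\eta/4,\,c_1\eta]$. We can do this by rounding $\mu_*(1)$ down to $\delta\mathbb Z$ and subtracting a power of two.

For $k\ge2$, choose $\ell_k\in\delta\mathbb Z\cap[\mu_*(k)-2K\delta,\ \mu_*(k)-\delta]$ at distance at least $\delta$ from every $\mu(k,a)$. Such a point exists, since there are at least $2K-1$ candidates and each suboptimal action excludes at most two.

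Given $v$, there are only $\widetilde O(1)$ possibilities for all these choices.

**Step 3: the probability of passing.** Let $p_k$ be the probability that test $k$ is passed. For $k\ge2$, it suffices that an optimal action has $\hat\mu(j)\ge\mu_*(k)-\delta$ for all $j\ge n_k$. By Lemma 2.2,
$$p_k\gtrsim\delta\sqrt{n_k}=n_k/n_{k+1}\qquad(k\ge2).\tag{7}$$

We turn to test 1. For $j\ge n_0$, (2) and (6) show that $Z_j\ge3\sigma\sqrt j$ with probability at least $c_0$. Put $\theta=\eta'/\sigma^2$. Then $\theta\le1$, because $\sigma^2\ge\eta^2m\ge\eta$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ shows that $e^{-\theta Z_i}$ is a supermartingale. So the chance that $Z$ later falls by more than $\sigma\sqrt j$ is at most $e^{-\theta\sigma\sqrt j}$. By (6),
$$\mathbf P(Z_i\ge1\text{ for all }i\ge j)\gtrsim\min\big(1,\sqrt{j/J}\big).\tag{8}$$

Let $j_0\in[n_0,cn_0]$ be the sample count of $(1,a_*)$ after phase 1a. It is fixed by our conditioning. Let $\tau$ be the first $j\ge j_0$ with $Z_j<1$, and put $q=\mathbf P(\tau=\infty)$. The event $\{\tau>j\}$ and the event in (8) are both increasing in the samples, and their intersection is $\{\tau=\infty\}$. Thus (8) and Harris's inequality give
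$$q\gtrsim\sqrt{n_0/J}=n_0/m,\qquad\mathbf P(\tau>j)\lesssim q\sqrt{J/j}\quad\text{for }j_0\le j\lesssim J.\tag{9}$$

For $a\ne a_*$, let $B_a$ be the event that $\hat\mu_{1,a}(j)<\ell_1$ for all $j\in[F,2F]$. We claim that $\mathbf P(B_a)\gtrsim1$. Write $\sigma_a=\sigma(1,a)$, and let $Y_j$ be the centered sums of this tape.

- Suppose $\sigma_a\sqrt F\ge C_0$. By (2) and Kolmogorov's inequality, $Y_j\le-\sigma_a\sqrt F$ on $[F,2F]$ with probability at least $3c_0/4$. In that case, (5) gives $\hat\mu_{1,a}(j)\le\mu_*(1)-\eta/(2\sqrt{2c})<\ell_1$.
- Suppose $\sigma_a\sqrt F<C_0$. Then (5) and $\eta m>L$ give $\Delta(1,a)\ge3\eta/4$. By Kolmogorov's inequality, $Y_j\le3C_0$ on $[F,2F]$ with probability at least $3/4$. In that case, $\hat\mu_{1,a}(j)\le\mu_*(1)-\eta/2<\ell_1$.

If $\tau=\infty$ and $B_a$ holds, action $a$ is never played greedily in context 1 while its count lies in $[F,2F]$. To exceed $2F$ samples it would need $F+1$ exploratory plays, and phases 1 and 2 do not contain that many. The tapes are independent, so
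$$p_1\gtrsim q.\tag{10}$$

On $G$, a base that passes all tests is settled. In context 1, the action $a_*$ has at least $N$ samples. In context $k\ge2$, some action with at least $N$ samples had empirical mean at least $\ell_k$, so its gap is at most $(2K+1)\delta$. Put $p=p_1\cdots p_S$. By (6), (7), (9) and (10),
$$p\gtrsim\frac{n_0}m\cdot\frac mR\ge\frac{n_1}R.\tag{11}$$

**Step 4: the cost of phase 1.** Define
$$D_s(n)=\Delta(s,a_s)+\sup_{j\ge n}|\hat\mu_{s,a_s}(j)-\mu(s,a_s)|.$$
Doob's $L^2$ inequality for reverse martingales gives $\mathbf ED_s(n)\le2\eta\max(1,\sqrt{m/n})$.

Let $n(u)$ be the smallest number of exploratory samples of any pair after round $\max(u-1,cn_0)$. By regularity, $n(u)\gtrsim\max(n_0,u/\kappa)$ during phase 1. Set
$$d_u=2L\eta+\sum_{s\ge2}D_s(n(u))\ \text{ in phase 1},\qquad d_u=2L\eta\ \text{ afterwards}.$$

This sequence is nonincreasing and at least $\delta$. By test 1 and (4), it satisfies the hypothesis of Lemma 2.1 on $G$ until the trial ends. Expected regret equals the expected sum of gaps. It therefore suffices to bound the expectation of $\sum_ud_u$ plus the number of exploratory rounds. In phase 1, survival depends only on context 1, so it is independent of $d_u$.

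*Phase 1a.* By (6), $\mathbf Ed_u\lesssim L/\sqrt m$ in phases 1a and 1b. By (9), the contribution of phase 1a is $\widetilde O(n_0)=\widetilde O(qm)$.

*Phase 1b.* Let $\tau'=\min(\tau,u_1)$. While the trial is alive, $a_*$ has empirical mean at least $\ell_1+1/\tau'$. Another action in context 1 is therefore not played again in this phase once its empirical mean falls below that value. Condition on $\tau'$, which is independent of the other action's tape.

- If $\tau'\le1/(2\eta')$, that value exceeds the action's true mean by at least $1/(2\tau')$. Its centered sum after phase 1a has expected positive part $O(\sqrt{n_0})$. By Wald's identity, its expected number of plays is $O(\tau'\sqrt{n_0})$.
- Otherwise, test 1 limits its number of plays to $2F+1\lesssim\tau'\eta m\le\tau'\sqrt{n_0}$.

By (9), $\mathbf E\tau'\lesssim n_0+q\sqrt{Jm}\lesssim q\sqrt{Jm}$. By regularity, the expected length of phase 1b is then $O(q\sqrt{n_0Jm})=O(qm^{3/2})$. Its contribution is $\widetilde O(qm)$.

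*Phase 1c.* If the trial is alive after round $u\ge u_1$, then $(1,a_*)$ has at least $u/(2S)-2KF\ge u/(4S)$ samples. By (9),
$$\mathbf P(\text{alive after round }u)\lesssim q\sqrt{J/u}.\tag{12}$$
Also $\mathbf Ed_u\lesssim L\eta\sqrt{J/u}$. The terms $d_u$ thus contribute $\widetilde O(q\eta J)$, and $\eta J\le1/\eta\le m$. The expected number of exploratory rounds is at most a constant times $\sum_{i\le cm}q\sqrt{J/(i\kappa)}\lesssim qm$.

In total, phase 1 costs $\widetilde O(qm)=\widetilde O(p_1n_2)$.

**Step 5: the cost of the later phases.** By (6) and $\delta m\ge1$,
$$\eta N'\lesssim\frac L{\delta^2\sqrt m}\le Ln_3.\tag{13}$$

By (10) and (12), phase 2 is reached with probability $O(p_1)$, independently of the tapes of context 2. For an action $a$ in context 2, let $\tau_a$ be the number of further samples, counted from the start of phase 2, until its empirical mean is below $\ell_2$. We put $\tau_a=0$ if it is already below. The action is played at most $\min(\tau_a,N')$ times before the phase ends or test 2 fails. By the choice of $\ell_2$, there are two cases.

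- Suppose $\mu(2,a)\le\ell_2-\delta$. Phase 1 has $O(J)$ rounds. By Doob's inequality, the action's centered sum at the start of phase 2 has expected positive part $O(\sqrt J)=O(1/\eta)$. Wald's identity gives $\mathbf E\tau_a\lesssim1/(\eta\delta)$.
- Suppose $\mu(2,a)=\ell_2+g$ with $g\ge\delta$. Let $W_j$ be the sum of $r-\ell_2$ over its next $j$ samples. On $\{\tau_a\le N'\}$ we have $W_{\tau_a}\le0$. Wald's identity and Hoeffding's inequality give
$$g\,\mathbf E\min(\tau_a,N')\le\mathbf E[W_{N'};\tau_a>N']\le2gN'\,\mathbf P(\tau_a>N')+N'e^{-2\delta^2N'}.$$
The event $\tau_a>N'$ implies that test 2 is passed. Hence $\mathbf E\min(\tau_a,N')\le2N'p_2+1$.

By regularity and (13), phase 2 costs
$$\widetilde O\Big(p_1\eta\Big(\frac1{\eta\delta}+N'p_2\Big)\Big)=\widetilde O(p_1n_2+p_1p_2n_3).$$

Phase $k\ge3$ is reached with probability $p_1\cdots p_{k-1}$. Even if it is run in full, it contributes $\widetilde O(n_k+\eta N')=\widetilde O(n_k)$.

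Finally, (7) gives $p_1\cdots p_{k-1}n_k\lesssim pR$ for every $2\le k\le S+1$. The expected cost is therefore $\widetilde O(pR)$. Averaging this bound and (11) over regular sequences proves the proposition. ∎

### B.2 The Master

Let $M_0\ge1$ be a parameter, and put
$$\delta_T=\max\Big\{T^{-(1+\beta)/(3+\beta)},\ (TM_0^\beta)^{-1/3}\Big\}.$$
The master goes through the accuracies $\delta=1,\frac12,\frac14,\dots$, down to the last one that is at least $\delta_T$. At accuracy $\delta$ it takes $n_1=\max\{1,\delta^{-2}M_0^{-(1+\beta)}\}$. Since $\delta^2R=(\delta^2n_1)^{2^{-S}}$ and $2^{-S}=\beta/(1+\beta)$, we have
$$R=\max\big\{\delta^{-2/(1+\beta)},\ \delta^{-2}M_0^{-\beta}\big\}\le T\delta_T,\qquad R/n_1\le M_0.\tag{14}$$

**One accuracy.** The master enters with estimates that satisfy $|v(s)-\mu_*(s)|\le2A\delta$. Initially $v=0$. It sets $b(s)=v(s)+(2A+1)\delta$, so that
$$\delta\le b(s)-\mu_*(s)\le(4A+1)\delta.$$

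For each recipe in the list of Proposition B.1, it performs $L$ *runs*. A run makes trials on fresh bases, one after another. It stops when $Q$ trials are finished or when its empirical regret $\sum_t(b(s_t)-r_t)$ exceeds $B$. Here $Q=O(M_0)$ and $B=\widetilde O(R)$ are sufficiently large. Since $b\ge\mu_*$, every run has regret $\widetilde O(R)$, whatever its recipe.

Consider the recipe of Proposition B.1, and imagine continuing its trials until the first settled base. The expected number of trials is $1/P\lesssim M_0$. By Wald's identity, their expected total cost is $\widetilde O(R)$. Hence their expected total length is $\widetilde O(R/\delta)$.

The empirical regret is the sum of a nondecreasing process and a martingale. The first is at most $4A+1$ times the cost. By Doob's inequality, the expected maximum of the second is $\widetilde O(\sqrt{R/\delta})=\widetilde O(R)$. By Markov's inequality, a run therefore produces a settled base before it stops with probability at least $1/2$. One of the $L$ runs does so with probability at least $1-2^{-L}$.

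**Updating the estimates.** For each base $i$ and context $s$, consider the actions with at least $N$ samples. Let $v_i(s)$ be the largest value of $\hat\mu_{s,a}(N)$ among them, or $-\infty$ if there are none. The master selects the base that maximizes $\sum_sv_i(s)$, and sets $v=v_i$.

Suppose (3) holds for every base. Then $v_i(s)\le\mu_*(s)+\delta$ for all $i$, and a settled base has $v_i(s)\ge\mu_*(s)-(3L^2+1)\delta$. So the selected base satisfies $|v(s)-\mu_*(s)|\le A\delta$. This is the condition needed at the next accuracy.

**The remaining rounds.** After the last accuracy $\delta\le2\delta_T$, the master plays the selected base greedily. By (3), its largest empirical mean in context $s$ stays at least $\mu_*(s)-(A+1)\delta$. An action with gap $\Delta\ge2(A+1)\delta$ is then played only while it has $O(L/\Delta^2)$ samples. These rounds contribute $\widetilde O(T\delta+1/\delta)=\widetilde O(T\delta_T)$.

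**Conclusion.** If the horizon ends earlier, the same bounds apply to the rounds that were played. All failure events together have probability at most $1/T$. There are $\widetilde O(1)$ runs, so (14) gives expected regret $\widetilde O(T\delta_T)$.

The master uses at most $\Gamma M_0$ bases, where $\Gamma=\widetilde O(1)$ does not depend on $M_0$. If $M\ge\Gamma$, the choice $M_0=M/\Gamma$ proves the theorem. If $M<\Gamma$, let one base explore for $cT^{2/3}$ rounds and then be greedy. Lemma 2.1 and (3) give regret $\widetilde O(T^{2/3})$, which suffices in this case. ∎

## Appendix C. Proof of Theorem 3.1

**The instance.** Let $\rho\ge1$ be a number to be chosen at the end. Put
$$m=\min(M,\rho),\qquad\theta=\frac1{2\sqrt{\rho m^\beta}},\qquad\Delta=\frac\theta{56S}.$$
In every context, actions $1,\dots,K-2$ pay $0$, action $K-1$ pays $1/2$, and action $K$ is Bernoulli with mean $1/2+\Delta$. Suppose that some master has expected regret at most $K\rho/12$.

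A *pull* will mean a play of action $K$. For each base and context, let $W$ be the number of successes minus the number of failures in its pulls. When $W<0$, the greedy choice is not $K$, so every pull at $W<0$ is exploratory.

An exploratory round has expected regret at least $(K-2)/(2K)\ge1/6$, and it is a pull with probability $1/K$. The expected number of exploratory pulls is therefore at most $\rho/2$.

Let $w_0$ be the expected number of bases that ever make a pull. If a base's first pull is greedy, the base has already played all $K-2$ zero actions, whose gaps sum to at least $K/6$. Hence $w_0\le\min(M,\rho/2+\rho/2)=m$.

**Winning a context.** Say that a base *wins* a context when $W$ steps from $0$ to $1$ and the rest of the tape never brings it back to $0$. For the analysis, we add to the history, at each step from $0$ to $1$, whether that step wins.

At a pull with $W\le0$, all the added information concerns excursions that have ended. The unread tape is then still i.i.d. By the gambler's ruin formula, a pull at $W=0$ wins with probability $2\Delta$. An excursion that is conditioned to return has drift $-2\Delta$, so it takes $1/(2\Delta)$ further pulls on average.

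For $k\ge1$, let $w_k$ be the expected number of bases that win at least $k$ contexts by time $T$. Let $\Lambda_k$ be the expected number of pulls at $W=0$ made by bases that have won exactly $k$ contexts so far. Then
$$w_{k+1}=2\Delta\Lambda_k\qquad(0\le k<S).\tag{15}$$

**Counting visits to zero.** For $1\le x\le1/\Delta$, define $\varphi(z)=z-z^2/(2x)$ on $[0,x]$ and $\varphi(z)=x/2$ for $z>x$. Consider the expected change of $\varphi(\max(-W,0))$ in one pull.

- At $W>0$, it is zero.
- At $W=0$, it is $(1/2-\Delta)\varphi(1)\ge1/8$.
- At $W<0$, it is at least $-1/(2x)-2\Delta\ge-3/x$, because $0\le\varphi'\le1$ and $\varphi'$ is $(1/x)$-Lipschitz.

For one base, add these changes over all contexts and over the time interval in which it has exactly $k$ wins. The sum telescopes and is at most $Sx/2$. It is zero unless the base is counted in $w_k$. Summing over the bases and taking expectations gives
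$$\frac{\Lambda_k}8-\frac{3\rho}x\le\frac{Sxw_k}2 .$$
With (15), we conclude that
$$w_k\le\frac\rho{x^2}\quad\Longrightarrow\quad\Lambda_k\le\frac{28S\rho}x\ \text{ and }\ w_{k+1}\le\frac{\theta\rho}x.\tag{16}$$

Put $x_0=\sqrt{\rho/m}$ and $x_{k+1}=\sqrt{x_k/\theta}$. We have $x_0\ge1$ and $\theta x_0=m^{-(1+\beta)/2}/2\le1$. Hence every $x_k$ lies in $[1,1/\theta]$, and $\theta x_k=(\theta x_0)^{2^{-k}}$. By induction, (16) gives $w_k\le\rho/x_k^2$ for all $k\le S$. Since $(1+\beta)2^{-S}=\beta$,
$$w_S\le\frac{\rho\theta^2}{(\theta x_0)^{2^{1-S}}}=\frac{2^{2^{1-S}}}4\le\frac12,\qquad\Lambda:=\sum_{k<S}\Lambda_k\le28S^2\rho.$$

**The regret.** In every round, with probability at least $1/2$, the selected base has a context that it has not won. The context is drawn after the base is selected. So the expected number of rounds played in a context that the selected base has not yet won is at least $T/(2S)$.

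We count the pulls in these rounds according to whether $W<0$, $W=0$ or $W>0$. Their expected number is at most
$$\rho+\Lambda+\frac\Lambda{2\Delta}\le\frac{29S^2\rho}\Delta .$$
In each of the other such rounds, the chosen action has gap at least $\Delta$. Therefore
$$\frac{K\rho}{12}\ge\frac{\Delta T}{2S}-29S^2\rho.$$
Substituting the value of $\Delta$ and using $K\ge3$, we obtain
$$T\le2240\,S^4K\rho^{3/2}\min(M,\rho)^{\beta/2}.\tag{17}$$

Let $T'=T/(2241S^4K)$. If $T'\ge1$, choose
$$\rho=\max\big\{T'^{2/3}M^{-\beta/3},\ T'^{2/(3+\beta)}\big\}\ge1.$$
Then $\rho^{3/2}\min(M,\rho)^{\beta/2}\le T'$, which contradicts (17). So every master has expected regret greater than $K\rho/12$ on this instance, as claimed.

If $T'<1$, take $\rho=1$. It suffices to show that the regret is at least of order $K$. In each of the first $K-2$ rounds, every base still has an untried zero action in every context. Each such round has expected regret at least $1/6$, whether it is greedy or exploratory. The total is at least $(K-2)/6\ge K/18$. ∎
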